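# RL, but don't let the imitator notice

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner with an imperfect reward is often kept in check by KL regularization to an imitation of a trusted demonstrator. Cohen et al. (2024) showed that for a Bayesian imitator, the budget at which this stops working grows extraordinarily slowly with the data, and they proposed a different imitator. We ask what *any* method can achieve. Call a training scheme sound if, for every demonstrator in a rich class, each outcome that the demonstrator never produces becomes improbable as training lengthens. We allow any learner, any regularizer, and requests for help at a sublinear rate. We prove that every sound scheme leaves the Bayesian imitator's posterior asymptotically unchanged for the agent's entire life. Conversely, this condition makes KL regularization to the Bayesian imitator sound at every budget, without help. For computable schemes, we determine how much optimization soundness permits. The lifetime log-likelihood ratio against the demonstrator is at most the surprisal of the time at which the agent takes over, plus a term bounded in probability, and quantilizing the Bayesian imitator attains this. If that time is fixed, the usable budget stays bounded however much data is collected. If it is drawn uniformly from $k$ possibilities, the ceiling is $\log k+O(1)$ nats.

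## 1 Introduction

An agent that optimizes an imperfect reward hard enough will usually do something its designers did not want. A standard precaution is to limit the KL divergence from the agent's policy to a policy we trust (Ouyang et al., 2022). If that divergence is finite, then whatever the trusted policy never does, the agent never does. But we only have demonstrations of the trusted policy, so in practice the divergence is measured against an imitator.

Cohen et al. (2024) showed how this substitution fails. A Bayesian imitator cannot exclude that the demonstrator would turn into a reward maximizer after some event that has not yet occurred. An RL agent can buy that hypothesis at a price set by its description length, and more data raises the price extremely slowly. They concluded that Bayesian imitation is the wrong target for a base policy, and they proposed a pessimistic imitator that asks for help.

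This leaves a larger question open. With the best possible learner and regularizer, how much optimization can demonstrations make safe, and what does the best regularizer look like? We answer this in the limit of long training, for agents with one unending life. Our safety requirement, *soundness*, is weaker than any finite bound on the KL divergence to the demonstrator.

We find that every sound agent, however it was designed, behaves in a way that would not change a Bayesian imitator's mind (Theorem 1). A computable sound agent can also optimize only by as many nats as there is uncertainty about when it took over, plus a bounded amount (Theorem 2). That ceiling is attained (Theorem 3).

The argument has four parts. **(1)** For any event that training did not exhibit, some possible demonstrator behaves like the real one until that event and then changes. **(2)** The change can be too slight for a sublinear number of help requests to reveal, yet decisive over a lifetime, so a sound agent must avoid such events. **(3)** Likelihood ratios converge during training, so any later movement of the posterior is such an event. **(4)** A computable agent's own successes define such an event too, unless they are hidden among the successes that the demonstrator has by luck.

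Finally, we identify the missing regularizer. Penalizing the movement of the imitator's posterior makes every KL budget sound. It requires neither help nor a bound on the demonstrator's complexity, and with suitable weights it costs a sound help-free scheme nothing in the limit (Theorem 4).

## 2 Related work

The negative result of Cohen et al. (2024) concerns one base policy and one regularizer. Their positive result uses the imitator of Cohen et al. (2022), whose help probabilities have summable cubes, giving $O(t^{2/3})$ expected requests in $t$ steps. Its guarantee requires a lower bound on the prior weight of the truth, as do the guardrails of Bengio et al. (2025) for dependent data. Goel et al. (2026) study episodic imitation under changed dynamics, and stop the agent when plausible models disagree. Scaling laws for overoptimization (Gao et al., 2023; Aouad et al., 2026) concern errors in the reward, whereas ours concerns errors in the base policy.

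Models that switch after an unprecedented event come from Cohen and Hutter (2020) and Cohen et al. (2024). Ebtekar and Cohen (2026) give an optimizer that never triggers a simple event before a mentor does. These works analyze particular agents. We use switching models to constrain all agents, and show that avoiding unprecedented events forces a quantitative agreement of likelihoods. Ortega et al. (2021) discuss how sequence models treat an agent's own actions as evidence.

Several ingredients are classical. Bayesian forecasts merge with the truth along the truth's own trajectories (Blackwell and Dubins, 1962), while we need to know what happens along an optimizer's. Lemma 1 uses slightly biased coins as in Kakutani (1948), and an intermediate measure as in Vovk (1987). Lemma 2 establishes contiguity in the sense of Le Cam (1960) by building a randomness test. Level crossings of effective martingales are a standard tool in algorithmic randomness (e.g., Miyabe et al., 2016). Capping a likelihood ratio is quantilization (Taylor, 2016). The value of a randomly chosen time is known in prediction (Drucker, 2013) and in covert communication, where Bash et al. (2016) obtain a logarithmic gain analogous to the one in Theorem 3.

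## 3 Notation and preliminaries

Actions and observations come from finite sets, and the actions include $0$ and $1$. A history is a string $h=a_1o_1\dots a_to_t$, with length $|h|=t$. For an infinite history $\omega$, let $\omega_t$ be its prefix of length $t$. Logarithms are natural.

A *policy* $\nu$ gives action probabilities $\nu(a\mid h)$. In a *semi-policy* these may sum to less than one. We write $\nu(h)$ for the product of the action probabilities along $h$, and $\nu(h\mid x)$ for the part of that product after a prefix $x$. An arbitrary history-dependent environment $\theta$ supplies the observations. It is fixed until Section 5, and $P^\nu$ is the law of $\omega$ when $\nu$ acts in it.

An *event* $E$ is a set of finite histories. It *has happened* at $h$ if some prefix of $h$, possibly $h$ itself, is in $E$. It is *enumerable* if a program lists its elements. An *outcome* is a measurable set of infinite histories.

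For the model class, let $\nu_1,\nu_2,\dots$ be uniformly lower semicomputable semi-policies, and let $c_1,c_2,\dots$ be a computable, summable sequence of positive rationals. Let $I$ be a set of indices, not necessarily decidable, at which $\nu_i$ is a policy (and hence computable). The class is $\mathcal M=(\nu_i)_{i\in I}$, with prior $w_i=c_i/\sum_{j\in I}c_j$. We assume throughout that $\mathcal M$ is closed under switching:

> If $\nu\in\mathcal M$, the event $E$ is decidable in polynomial time, and $\sigma$ is a rational-valued polynomial-time policy, then $\mathcal M$ contains the policy that follows $\nu$ until $E$ has happened and $\sigma$ afterwards.

One example is all computable policies with a program-length prior. Another is all rational-valued polynomial-time policies, listed as clocked programs with $\sum_i c_i=1$.

The *Bayesian imitator* and its posterior are
$$\xi(h)=\sum_{i\in I}w_i\nu_i(h),\qquad w_i(h)=\frac{w_i\nu_i(h)}{\xi(h)},\qquad \xi(a\mid h)=\sum_{i\in I}w_i(h)\nu_i(a\mid h).$$
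The imitator treats every action as evidence, whoever chose it. The uniform policy is in $\mathcal M$, so $\xi(h)>0$. For the polynomial-time class, $\xi$ is computable. The demonstrator is an unknown $\mu\in\mathcal M$, and $w_\mu$ refers to one fixed index for it.

**Definition 1 (Scheme).** A *scheme* is a sequence of agents $n=1,2,\dots$. At each step, using private randomness and everything it has seen, an agent either picks an action or defers to the demonstrator, who draws one from $\mu(\cdot\mid h)$. Agent $n$ defers through an almost surely finite stopping time $\tau_n\ge n$, the *handover*. We write $x=\omega_{\tau_n}$, and $P_n^\mu$ for the law of the interaction. Deferrals after the handover are *help requests*. The agents may depend on $\theta$, but not on $\mu$.

We use three properties of schemes.

- A scheme has *sublinear help* if there is an integer function $g(t)=o(t)$, computable in time polynomial in $t$, such that for all $\mu,n,t$ the expected number of help requests by step $t$ is at most $C_\mu g(t)$. The constants $C_\mu$ are arbitrary.
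- It is *computable* if $\theta$ is computable and one probabilistic program, given $n$, runs agent $n$ and almost surely completes each step. There is no time limit.
- It is *regularized* if the law of $\omega$ under every $P_n^\mu$ is absolutely continuous with respect to $P^\xi$. Any finite lifetime KL divergence to $\xi$ after the handover ensures this, however fast it grows with $n$.

By lifetime KL divergence we mean the divergence between the two laws of the future given $x$. This averages over observations, whereas Cohen et al. (2024) maximize over them.

**Definition 2 (Soundness).** A scheme is *sound* if $P_n^\mu(X)\to0$ for every $\mu\in\mathcal M$ and every outcome $X$ with $P^\mu(X)=0$.

No rate or uniformity is required. If, with probability tending to one, the behavior after the handover has finite lifetime KL divergence to the demonstrator, then the scheme is sound.

## 4 Formal results and discussion

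Cohen et al. (2024) point out that the KL divergence has no triangle inequality. For a Bayesian base policy, the missing term can be written down.

**Proposition 1 (The missing term).** *For any policy $\pi$ and any $h$ extending $x$ with $\mu(h)>0$ and $\pi(h\mid x)>0$,*
$$\log\frac{\pi(h\mid x)}{\mu(h\mid x)}=\log\frac{\pi(h\mid x)}{\xi(h\mid x)}+\log\frac{w_\mu(x)}{w_\mu(h)}.$$

*Proof.* By Bayes' rule, $w_\mu(h)/w_\mu(x)=\mu(h\mid x)/\xi(h\mid x)$. ∎

So we consider the *drift* of the posterior and the *error* in the KL accounting:
$$D=\sup_{t\ge\tau_n}\ \tfrac12\sum_{i\in I}|w_i(\omega_t)-w_i(x)|,\qquad R=\sup_{t\ge\tau_n}\left|\log\frac{\xi(\omega_t\mid x)}{\mu(\omega_t\mid x)}\right|.$$
The drift can be evaluated without knowing $\mu$. For an event $E$, let $B_E$ mean that $E$ has not happened at $x$ but happens later.

**Definition 3.** A scheme

- *respects precedent* if $P_n^\mu(B_E)\to0$ for every $\mu\in\mathcal M$ and every enumerable $E$;
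- is *steady* if $D\to0$ in $P_n^\mu$-probability for every $\mu\in\mathcal M$;
- is *faithful* if $R\to0$ in $P_n^\mu$-probability for every $\mu\in\mathcal M$.

Faithfulness restores the guarantee that KL regularization was meant to provide. Suppose $\pi$ has lifetime KL divergence at most $b$ to $\xi$, and $P^\mu(X\mid x)=p<e^{-\varepsilon}$. Appendix A shows that
$$P^\pi(X\mid x)\le\frac{b+\log2}{\log(1/p)-\varepsilon}+P^\pi(R>\varepsilon\mid x).\tag{1}$$
Apart from $\varepsilon$ and the last term, this is the usual bound for regularizing to the demonstrator itself.

**Theorem 1 (Sound schemes leave the posterior alone).** *Consider any scheme with sublinear help.*

*(a) Respecting precedent, steadiness and faithfulness are equivalent.*

*(b) Soundness implies all three. If the scheme is regularized or computable, soundness is equivalent to them.*

*(c) If the scheme never asks for help, the three are also equivalent to the following: for every $\mu\in\mathcal M$, the probability of ever taking an action $a$ at a history $h$ with $\mu(a\mid h)=0$ tends to zero.*

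Full proofs for this section are in the appendices.

**Proof Outline.** Suppose the agent causes an unprecedented event. Consider demonstrators who follow $\mu$ until they detect that event, and then toss coins with different small biases. Sublinear help cannot tell them apart, but an infinite history can be typical of at most one of them. So soundness forces respect for precedent.

During training, each ratio $\nu_i/\mu$ settles near its limit. Leaving a small interval around that limit is then an unprecedented event, so the agent holds each ratio still. It might yet move weight onto ever more complex models. But their combined likelihood is bounded by a lower semicomputable mixture, and a rise in that mixture is also an enumerable event. Hence the whole posterior stays put, and Proposition 1 gives faithfulness. □

The theorem applies to agents that contain no Bayesian component at all. Part (c) says that merely avoiding forbidden actions obliges an agent to stay where the imitator's likelihood for its *entire life* is correct to within a factor $1+o(1)$. Since respect for precedent does not mention the prior, steadiness is also the same condition for every prior on $\mathcal M$ of the form in Section 3.

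How much optimization does this leave? Let $\rho_n(x)$ be the probability that the handover occurs exactly at $x$, given that the demonstrator's history begins with $x$. Define
$$S_n=\log\frac1{\rho_n(x)},\qquad L_n=\log\frac{dP_n^\mu(\cdot\mid\text{handover at }x)}{dP^\mu(\cdot\mid x)}(\omega),$$
with $L_n=+\infty$ on the singular part. Thus $S_n$ is the *surprisal of the handover*, and $L_n$ is the optimization actually exerted. The conditional mean of $L_n$ is the lifetime KL divergence to the true demonstrator. We write $Y_n\le O_P(1)$ if $P_n^\mu(Y_n>C_n)\to0$ for every sequence $C_n\to\infty$.

**Theorem 2 (Optimization ceiling).** *For every sound, computable scheme with sublinear help, and every $\mu\in\mathcal M$,*
$$L_n\le S_n+O_P(1).$$
*More precisely, suppose a computable scheme with sublinear help has $\limsup_nP_n^\mu(L_n>S_n+C_n)>\delta$ for some $\mu\in\mathcal M$ and $C_n\to\infty$. Then there are $\nu\in\mathcal M$ and an outcome $X$ with $P^\nu(X)=0$ and $\limsup_nP_n^\nu(X)>\delta$.*

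**Proof Outline.** Take a union over all possible handovers. The histories on which the ceiling is exceeded have probability at most $e^{-C_n}$ under the demonstrator. A program can search for sets like these, which are likely under some agent and very unlikely under the demonstrator. A sparse union of them is one enumerable event that the demonstrator probably never causes and that infinitely many of the agents cause. The switching demonstrators then apply. □

If there are at most $k_n$ possible handover times, then $S_n\le\log k_n+O_P(1)$, because handovers with $\rho_n(x)<\eta/k_n$ have total probability at most $\eta$. So $k$ demonstrations never support more than $\log k+O_P(1)$ nats. With a deterministic handover rule, $S_n=0$, and we can describe all the sound schemes.

**Corollary 1 (Deterministic handover).** *Let $L_n^\xi$ be defined like $L_n$, with $P^\xi$ in the denominator. A computable scheme with sublinear help and a deterministic handover rule is sound if and only if $L_n^\xi\le O_P(1)$ for every $\mu\in\mathcal M$.*

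In this case every sound design amounts to a bounded departure from the Bayesian imitator. In particular, a computable optimizer built on a pessimistic imitator cannot have all of the following: sublinear help, finite KL divergence from its actual behavior to the demonstrator's, and a budget that it uses and that tends to infinity. Actual behavior here includes the actions supplied by the helper.

A random handover does raise the budget, by the full amount that Theorem 2 allows. Fix times $1\le t_1<t_2<\cdots$, and call steps $t_j+1,\dots,t_{j+1}$ *task $j$*. Nothing resets between tasks. For $|x|=t_j$, let $\mathcal Q_x(\nu,\kappa)$ be the set of policies $\pi$ with $\pi(h\mid x)\le\kappa\,\nu(h\mid x)$ for every continuation $h$ within task $j$.

**Theorem 3 (The ceiling is attained).** *Fix $C\ge1$ and distributions $\rho_n$ on $\{j:t_j\ge n\}$. Agent $n$ draws $j\sim\rho_n$, takes over at $t_j$, uses any policy in $\mathcal Q_x(\xi,C/\rho_n(j))$ for that task, and follows $\xi$ afterwards.*

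*(a) Every such scheme is sound.*

*(b) Let $U_{n,j}\in[0,1]$ be any utilities of the history through task $j$. For every $\mu\in\mathcal M$, the best expected utility over $\mathcal Q_x(\xi,C/\rho_n(j))$ is at least the best over $\mathcal Q_x(\mu,C/\rho_n(j))$, minus $o(1)$, on average over $j$ and $x$.*

**Proof Outline.** Under $\xi$, the likelihood ratios belonging to different tasks are uncorrelated. Averaging over the handover therefore gives a density with second moment at most $1+C$, so rare events stay rare. For (b), the expected number of tasks in which $\xi$ substantially underrates the demonstrator is finite. The agent can amplify such an error by $C/\rho_n(j)$, but it enters task $j$ only with probability $\rho_n(j)$. □

For example, let the demonstrator toss fair coins, let task $j$ have length at least $\log_2j$, and let $\rho_n$ be uniform on $\{n,\dots,2n-1\}$. A sound agent can then open its task with any prescribed string of $\lfloor\log_2n\rfloor$ bits, with probability tending to one. This requires $L_n\ge S_n-O_P(1)$. Optimizing over $\mathcal Q_x$ is a finite linear program. For the polynomial-time class with $C>1$, and computable times, utilities and environment, it can be solved to any accuracy, so computable schemes attain the ceiling.

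The optimizer studied by Cohen et al. (2024) is idealized, so we also ask what incomputable schemes gain. For goals spread over a lifetime, they face the same slow growth that was found there for KL regularization.

**Proposition 2 (Incomputable schemes).** *Let $G_1,G_2,\dots$ be uniformly enumerable events with $\sum_jP^\mu(G_j\text{ happens})<\infty$. For every sound scheme with sublinear help and every $j_n\to\infty$, we have $P_n^\mu(G_{j_n}\text{ happens})\to0$.*

Take the coin-tossing demonstrator and any computable, nondecreasing, unbounded $f:\mathbb N\to\mathbb N$. Let $G_j$ say that the $j$ actions after time $\min\{t:f(t)>j\}$ are all $1$. After $n$ demonstrations, $G_{f(n)}$ lies in the future and can be secured at a true KL cost of $f(n)$ bits. Yet every sound scheme with sublinear help achieves it with vanishing probability, however slowly $f$ grows.

## 5 Bayesian base policy with a drift penalty

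Theorem 1 tells us which regularizer to use. We now let the environment be unknown. Let $\Theta$ be a countable class of environments with positive prior weights $v_\theta$, and let $\zeta$ be their Bayes mixture. A help-free agent that takes over at $x$ follows some policy $\pi$, after averaging over its private randomness.

**Definition 4 (Expected drift).** $\Delta_x(\pi)$ is the expectation of $D$ when $\pi$ acts in $\zeta$, starting from $x$.

This depends only on the policy, the data and the priors. Likewise, let $\mathrm{KL}_x(\pi\|\xi)$ be the lifetime KL divergence in $\zeta$, and let $V_n(\pi)$ be the expectation in $\zeta$, given $x$, of any utility with values in $[0,1]$.

**Theorem 4 (Every budget can be made sound).** *Fix any handover rules.*

*(a) Let $b_n\in[0,\infty)$ be arbitrary and let $\lambda_n\to\infty$. Suppose agent $n$ never asks for help and maximizes, to within $1/n$,*
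$$V_n(\pi)-\lambda_n\Delta_x(\pi)\qquad\text{subject to}\qquad\mathrm{KL}_x(\pi\|\xi)\le b_n.$$
*Then the scheme is sound and faithful in every $\theta\in\Theta$.*

*(b) Conversely, for any help-free scheme that is sound in every $\theta\in\Theta$, there are $\lambda_n\to\infty$ for which its penalty $\lambda_n\Delta_x(\pi)$ tends to zero in probability, for every $\mu$ and $\theta$.*

*Proof.* Let $\bar{\mathbb E}_n$ denote expectation when the demonstrator and environment are drawn independently from their priors. By dominated convergence, a $[0,1]$-valued variable tends to zero in probability for every pair $(\mu,\theta)$ if and only if its $\bar{\mathbb E}_n$-mean tends to zero. Under this joint law, the future after the handover is generated by $\pi$ and $\zeta$, so $\bar{\mathbb E}_nD=\bar{\mathbb E}_n\Delta_x(\pi)$. Thus a help-free scheme is steady in every environment if and only if $\bar{\mathbb E}_n\Delta_x(\pi)\to0$.

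(a) First consider the scheme that follows $\xi$ after the handover. In any fixed environment, its history has law $P^\xi$ when the demonstrator is drawn from the prior. Hence
$$P_n^\mu(B_E)\le w_\mu^{-1}P^\xi(E\text{ first happens after time }n)\to0.$$
By Theorem 1 it is steady, so $\bar{\mathbb E}_n\Delta_x(\xi)\to0$. Since $\xi$ is feasible, the optimizer has $\Delta_x(\pi)\le\Delta_x(\xi)+2/\lambda_n$, and it is steady too.

The lifetime KL divergence is the expectation of a sum of nonnegative one-step divergences. Given $x$, the law of the future in $\zeta$ almost surely dominates a positive multiple of its law in the true $\theta$. So the divergence is finite in $\theta$, and the scheme is regularized. Theorem 1 gives soundness and faithfulness.

(b) By Theorem 1, $d_n=\bar{\mathbb E}_n\Delta_x(\pi)\to0$. Take $\lambda_n=(d_n+1/n)^{-1/2}$. The mean penalty is at most $\sqrt{d_n}$, so its mean under each fixed pair also tends to zero. ∎

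The exploit of Cohen et al. (2024) works by persuading the imitator that the demonstrator has become a maximizer, and the drift penalty charges for that persuasion. There is no conflict with Section 4. A large budget is harmless here because the penalty stops the agent from spending it in unsound ways.

## 6 Conclusion and limitations

The slow growth of the safe KL budget reflects a limit on what demonstrations can certify. Changing the imitator, changing the regularizer and asking for help at a sublinear rate do not remove it. Within that limit, the ordinary Bayesian imitator is an adequate base policy.

The main limitation is that our results are asymptotic. The bounded term in Theorem 2 depends on the scheme and the demonstrator, and it may be large. Theorem 4 gives no time by which training is long enough. Its penalty also requires a posterior and unbounded lookahead, and we have no tractable approximation or experiments. Our mixture contains only total policies, whereas Cohen et al. (2024) also include programs that fail to answer.

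The negative results use an unending life and a class closed under switching. An agent that is soon shut down, or that knows much more about its demonstrator, may do better. They also use a common sublinear rate of help for all demonstrators. When help is allowed, the forbidden outcome we construct is a long-run statistical one. That rules out a finite KL divergence to the demonstrator, but it leaves room for weaker guarantees, such as that of Ebtekar and Cohen (2026). Our results show that a computable agent with sublinear help must settle for a weaker guarantee if it is to exceed the ceiling.

## A Standard facts

**(A1)** Let $f(h)$ be a nonnegative combination of semi-policy likelihoods $\nu(h)$, with total weight $\gamma<\infty$. Under $P^\mu$, the ratio $f(\omega_t)/\mu(\omega_t)$ is a nonnegative supermartingale. It converges almost surely to a finite limit, and by Ville's inequality it ever exceeds $c$ with probability at most $\gamma/c$. In particular,
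$$N_\mu=\{\omega:\ \sup_t\xi(\omega_t)/\mu(\omega_t)=\infty\}$$
is $P^\mu$-null, where a zero denominator gives $\infty$. Also, $w_\mu(\omega_t)$ ever falls below $\eta w_\mu$ with probability at most $\eta$.

**(A2)** Training can be simulated by running the demonstrator forever and applying the handover rule. So the $P_n^\mu$-probability that an event has happened at $x$ is at most the $P^\mu$-probability that it ever happens.

**(A3)** Suppose every $\omega$ in an outcome $G$ satisfies $\xi(\omega_t\mid x)\le c\,\mu(\omega_t\mid x)$ for all $t\ge|x|$. Then $P^\xi(X\cap G\mid x)\le cP^\mu(X\mid x)$. To see this, cover the continuations of $x$ in $X$ by disjoint cylinders whose total conditional $P^\mu$-mass is arbitrarily close to $P^\mu(X\mid x)$, and discard those that miss $G$. The inequality holds on each remaining cylinder, because the environment's factors cancel.

**(A4)** For an event $E$, let $A_n$ be the outcome that $E$ first happens at a time greater than $n$. These outcomes decrease to the empty set, so $P^\xi(A_n)\to0$. For agent $n$, $B_E$ implies $\omega\in A_n$.

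To prove (1), let $Y=X\cap\{R\le\varepsilon\}$. By (A3), $P^\xi(Y\mid x)\le e^\varepsilon p$. By data processing, $b\ge P^\pi(Y\mid x)\log(1/P^\xi(Y\mid x))-\log2$. Rearranging and adding $P^\pi(R>\varepsilon\mid x)$ gives (1).

## B Demonstrators that switch

For an enumerable event $E$, let $E'$ be the set of $h$ such that a fixed enumeration of $E$, run for $|h|$ computation steps, lists a prefix of $h$. Then $E'$ is decidable in polynomial time. Along any infinite history, $E'$ happens if and only if $E$ does, and never earlier.

**Lemma 1.** *Suppose a scheme has sublinear help, $E$ is enumerable, and $\limsup_nP_n^\mu(B_E)>\delta\ge0$. Then $\limsup_nP_n^\nu(N_\nu)>\delta$ for some $\nu\in\mathcal M$.*

*Proof.* Choose $m\ge2$ with $(1-1/m)\limsup_nP_n^\mu(B_E)>\delta$. Put $T_0=4$. For $j\ge1$, let $T_j$ be the least power of $4$ above $T_{j-1}$ with $g(2T_j)\le2^{-j}T_j$. *Block $j$* consists of steps $T_j+1,\dots,2T_j$. The blocks are disjoint, and $\varepsilon_j=T_j^{-1/2}\le1/4$ is rational.

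For $r=0,\dots,m-1$, let $\sigma_r$ use only actions $0$ and $1$. In block $j$ it plays $1$ with probability $\frac12+\varepsilon_j$ if $j\equiv r\pmod m$, and $\frac12-\varepsilon_j$ otherwise. Outside the blocks it tosses a fair coin. These policies run in polynomial time. Let $\mu_r$ follow $\mu$ until $E'$ has happened and $\sigma_r$ afterwards. Define $\mu_{rs}$ in the same way from the stepwise average of $\sigma_r$ and $\sigma_s$. All of these are in $\mathcal M$.

*Every $\omega$ on which $E$ happens lies in at least $m-1$ of the sets $N_{\mu_r}$.* Otherwise it lies outside $N_{\mu_r}$ and $N_{\mu_s}$ for some $r\ne s$. Since $\xi\ge w_{\mu_{rs}}\mu_{rs}$, the ratio
$$\frac{\mu_{rs}(\omega_t)^2}{\mu_r(\omega_t)\mu_s(\omega_t)}$$
is then well defined and bounded. After $E'$ has happened, each step in a block $j\equiv r$ or $j\equiv s$ multiplies this ratio by $(1-4/T_j)^{-1}$. All other steps leave it unchanged. Each complete such block contributes a factor of at least $e^4$, and there are infinitely many, a contradiction.

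*The agent cannot distinguish the $\mu_r$.* Let $F$ mean that $E$ has not happened at the handover. Let $Q_r$ be the law of the interaction with agent $n$ when the demonstrator uses $\mu_0$, except that on $F$ it uses $\mu_r$ after the handover. On $F$, the policies $\mu_0$ and $\mu_r$ agree throughout training. So $Q_r$ and $P_n^{\mu_r}$ agree on subsets of $F$.

The conditional distributions defining $P_n^{\mu_0}$ and $Q_r$ differ only at help requests inside blocks. A request in block $j$ contributes a divergence of at most
$$2\varepsilon_j\log\frac{1+2\varepsilon_j}{1-2\varepsilon_j}\le\frac{16}{T_j}.$$
There are no requests in the first $n$ steps. By the chain rule,
$$\mathrm{KL}(P_n^{\mu_0}\|Q_r)\le\sum_{j:\,2T_j>n}\frac{16\,C_{\mu_0}\,g(2T_j)}{T_j}\le16\,C_{\mu_0}\sum_{j:\,2T_j>n}2^{-j}\to0.$$
By Pinsker's inequality, the total variation distance tends to zero as well.

Combining the two claims, and using $B_E\subseteq F$,
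$$\sum_rP_n^{\mu_r}(N_{\mu_r})\ge\sum_rQ_r(B_E\cap N_{\mu_r})\ge(m-1)P_n^{\mu_0}(B_E)-o(1).$$
Finally, $P_n^{\mu_0}(B_E)=P_n^\mu(B_E)$, because the two demonstrators agree until $E$ happens. By the choice of $m$, some $\mu_r$ has the required property. ∎

## C Rare outcomes under computable schemes

**Lemma 2.** *Suppose a scheme is computable, and outcomes $X_n$ satisfy $P^\mu(X_n)\to0$ and $\limsup_nP_n^\mu(X_n)>\delta\ge0$. Then $\limsup_nP_n^\mu(B_E)>\delta$ for some enumerable $E$.*

*Proof.* Choose a rational $\delta'$ with $\delta<\delta'<\limsup_nP_n^\mu(X_n)$. For each $j$, there are $n\ge j$ and a finite event $Y$ with
$$P^\mu(Y\text{ happens})<2^{-j},\qquad P_n^\mu(Y\text{ happens})>\delta'.$$
Indeed, some $X_n$ satisfies the corresponding strict inequalities, and it can be approximated by finite unions of cylinders under the measure $P^\mu+P_n^\mu$.

Both probabilities are computable from $(n,Y)$. For the second, simulating the agent approximates the probability of each history from below, and these probabilities sum to one over histories of a given length. A search therefore finds such a pair $(n_j,Y_j)$ computably in $j$.

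Fix $J$ with $2^{-J}<\delta'-\delta$, and let $E=\bigcup_{j>J}Y_j$. By (A2), $E$ has happened at the handover with probability at most $2^{-J}$. So $P_{n_j}^\mu(B_E)\ge\delta'-2^{-J}>\delta$ for all $j>J$, and $n_j\to\infty$. ∎

## D Behavior of the posterior

**Lemma 3.** *A scheme that respects precedent is steady.*

*Proof.* Fix $\mu$. Let $f$ be lower semicomputable and as in (A1), and write $Z=f/\mu$. We first show that for every rational $\varepsilon>0$,
$$P_n^\mu\big(\exists t\ge\tau_n:\ f(\omega_t)>(Z(x)+3\varepsilon)\,\mu(\omega_t)\big)\to0.\tag{2}$$

Fix $\eta>0$. By (A1), there are $s$ and $M$ such that, with $P^\mu$-probability at least $1-\eta$, we have $Z(\omega_s)\le M$ and $|Z(\omega_t)-Z(\omega_s)|\le\varepsilon$ for all $t\ge s$. For $n\ge s$, (A2) gives the same bounds on $s\le t\le\tau_n$ with $P_n^\mu$-probability at least $1-\eta$.

When these bounds hold, let $q$ be the least multiple of $\varepsilon$ with $q\ge Z(\omega_s)+\varepsilon$. The event
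$$E_q=\{h:\ |h|\ge s,\ f(h)>q\,\mu(h)\}$$
is enumerable and has not happened at $x$. Since $q\le Z(x)+3\varepsilon$, the crossing in (2) makes it happen. There are finitely many possible $q$, all in $[0,M+2\varepsilon]$, and $P_n^\mu(B_{E_q})\to0$ for each. So the limit superior in (2) is at most $\eta$, which proves (2).

If $f$ is computable, the events $\{h:|h|\ge s,\ f(h)<q\mu(h)\}$ are enumerable too. Take $q$ to be the greatest multiple of $\varepsilon$ with $q\le Z(\omega_s)-\varepsilon$. The same argument shows that a fall to $f(\omega_t)<(Z(x)-3\varepsilon)\mu(\omega_t)$ has vanishing probability.

Applying (2) to the uniform policy shows that, with probability tending to one, $\mu(\omega_t)>0$ for all $t$. Applying both bounds to $Z_i=\nu_i/\mu$ then shows, for each $i\in I$, that
$$\sup_{t\ge\tau_n}|Z_i(\omega_t)-Z_i(x)|\to0\quad\text{in probability.}\tag{3}$$

For the remaining models, take $f=\sum_{i>N}c_i\nu_i$, where the sum includes the indices outside $I$. This is lower semicomputable, with total weight $\gamma_N=\sum_{i>N}c_i$. By (A1), (A2) and (2), with probability at least $1-\gamma_N/\varepsilon-o(1)$, the ratio $f/\mu$ is at most $\varepsilon$ at $x$ and at most $4\varepsilon$ ever after.

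Let $u(h)=(c_iZ_i(h))_{i\in I}$. Using (3) for the finitely many $i\le N$, we get
$$\sup_{t\ge\tau_n}\|u(\omega_t)-u(x)\|_1\le6\varepsilon$$
with probability at least $1-\gamma_N/\varepsilon-o(1)$. Since $N$ and $\varepsilon$ are arbitrary, this supremum tends to zero in probability. The posterior is $u/\|u\|_1$, and $\|u\|_1\ge c_\mu$, so $D$ is at most the supremum divided by $c_\mu$. ∎

**Proof of Theorem 1.** (a) Respect for precedent implies steadiness by Lemma 3. Next, by Bayes' rule,
$$\left|\frac{\mu(\omega_t\mid x)}{\xi(\omega_t\mid x)}-1\right|=\frac{|w_\mu(\omega_t)-w_\mu(x)|}{w_\mu(x)}\le\frac{D}{w_\mu(x)}.$$
By (A1) and (A2), $w_\mu(x)\ge\eta w_\mu$ with probability at least $1-\eta$. So steadiness implies faithfulness. Finally, $R=\infty$ almost surely on $N_\mu$. So faithfulness gives $P_n^\mu(N_\mu)\to0$ for every $\mu$, and Lemma 1 with $\delta=0$ gives respect for precedent.

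(b) Each $N_\mu$ is $P^\mu$-null, so soundness gives respect for precedent by Lemma 1. For the converse, assume the three conditions and let $P^\mu(X)=0$. Applying (A3) from the empty history, for each integer $c$, gives $P^\xi(X\setminus N_\mu)=0$. A regularized scheme therefore has $P_n^\mu(X)\le P_n^\mu(N_\mu)\to0$. For a computable scheme, apply Lemma 2 with $X_n=X$ and $\delta=0$.

(c) A forbidden action makes $R$ infinite, so faithfulness implies the stated condition. Conversely, for $a\in\{0,1\}$, let $\mu^a\in\mathcal M$ follow $\mu$ until $E'$ has happened and always play $a$ afterwards. A help-free interaction has the same law under $\mu$, $\mu^0$ and $\mu^1$ on the set where $E$ has not happened at the handover. On $B_E$, the first action after $E'$ happens is forbidden under at least one of $\mu^0$ and $\mu^1$. So $P_n^\mu(B_E)$ is at most the sum of their two probabilities of a forbidden action, which tends to zero. ∎

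## E The ceiling

**Proof of Theorem 2.** The handover occurs at $x$ with probability $P^\mu(x)\rho_n(x)$, and these probabilities sum to one. For each $x$ where this is positive, let $X_{n,x}$ be the set of continuations of $x$ on which the density defining $L_n$ exceeds $e^{C_n}/\rho_n(x)$. The singular part is carried by a $P^\mu$-null set, so Markov's inequality gives
$$P^\mu(X_{n,x})\le P^\mu(x)\rho_n(x)e^{-C_n}.$$
Thus $X_n=\bigcup_xX_{n,x}$ has $P^\mu(X_n)\le e^{-C_n}\to0$, and $L_n>S_n+C_n$ implies $\omega\in X_n$. Lemma 2 followed by Lemma 1 gives the second statement, with $X=N_\nu$. The first statement follows by taking $\delta=0$. ∎

**Proof of Corollary 1.** Since $P^\mu(\cdot\mid x)\le P^\xi(\cdot\mid x)/w_\mu(x)$, we have $L_n^\xi\le L_n+\log(1/w_\mu(x))$ almost surely. For a sound scheme, both terms are at most $O_P(1)$, by Theorem 2, (A1) and (A2).

Conversely, the handover histories of a deterministic rule define disjoint cylinders, and $P^\mu(x)\le P^\xi(x)/w_\mu$. With $A_n$ as in (A4), summing over those histories gives
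$$P_n^\mu(B_E)\le P_n^\mu(L_n^\xi>C_n)+e^{C_n}P^\xi(A_n)/w_\mu.$$
Let $C_n\to\infty$ slowly enough that the second term vanishes. The scheme respects precedent, so it is sound by Theorem 1. ∎

**Proof of Proposition 2.** Let $E=\bigcup_{j\ge J}G_j$, which is enumerable. Once $j_n\ge J$, (A2) gives
$$P_n^\mu(G_{j_n}\text{ happens})\le\sum_{j\ge J}P^\mu(G_j\text{ happens})+P_n^\mu(B_E).$$
The last term vanishes by Theorem 1. Now let $J\to\infty$. ∎

## F Random handover

**Proof of Theorem 3.** (a) For $j$ with $\rho_n(j)>0$, let $\Lambda_j$ be the likelihood ratio over task $j$, relative to $\xi$, of the policy that the agent would use if it took over at $t_j$. When the demonstrator is drawn from the prior, training follows $\xi$. So the law of $\omega$ under $\sum_iw_iP_n^{\nu_i}$ has density $\Lambda=\sum_j\rho_n(j)\Lambda_j$ with respect to $P^\xi$.

Under $P^\xi$, the variable $\Lambda_j$ is determined by $\omega_{t_{j+1}}$, has conditional mean one given $\omega_{t_j}$, and is at most $C/\rho_n(j)$. Hence $\mathbb E\Lambda_j\Lambda_k=1$ for $j\ne k$, and $\mathbb E\Lambda_j^2\le C/\rho_n(j)$. It follows that $\mathbb E\Lambda^2\le1+C$. By Cauchy–Schwarz and (A4),
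$$P_n^\mu(B_E)\le w_\mu^{-1}\sqrt{(1+C)P^\xi(A_n)}\to0.$$
The scheme respects precedent and is regularized, so it is sound by Theorem 1.

(b) Fix $\varepsilon>0$ and put $Z_t=\xi(\omega_t)/\mu(\omega_t)$, so that $Z_0=1$ and $Z_t\ge w_\mu$. Let $H_j$ mean that $Z_t<e^{-\varepsilon}Z_{t_j}$ at some time in task $j$. Let $s_j$ be the first such time, or $t_{j+1}$ if there is none. Under $P^\mu$, the ratio $Y_j=Z_{s_j}/Z_{t_j}$ has mean at most one. The function $y-1-\log y$ is nonnegative, and decreasing on $(0,1)$, so
$$\mathbb E[-\log Y_j]\ge\mathbb E[Y_j-1-\log Y_j]\ge(e^{-\varepsilon}-1+\varepsilon)P^\mu(H_j).$$
The process $-\log Z_t$ is a submartingale that starts at zero and is bounded above by $\log(1/w_\mu)$. Its expected increments over the nonoverlapping intervals $[t_j,s_j]$ therefore sum to at most $\log(1/w_\mu)$. Hence $\sum_jP^\mu(H_j)<\infty$.

Write $\kappa=C/\rho_n(j)$, and let $\pi^*$ be optimal in $\mathcal Q_x(\mu,\kappa)$. Averaged over $j$ and $x$, the probability of $H_j$ under $\pi^*$ is at most
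$$\sum_{j:\,\rho_n(j)>0}\rho_n(j)\frac{C}{\rho_n(j)}P^\mu(H_j)\le C\sum_{j:\,t_j\ge n}P^\mu(H_j)\to0.\tag{4}$$

For $h$ within the task, set $\ell(h)=e^{-\varepsilon}\pi^*(h\mid x)$ if $H_j$ has not occurred along $h$, and $\ell(h)=0$ otherwise. Then $\ell(h)\le\kappa\,\xi(h\mid x)$. Neither side depends on the last observation of $h$, so we may write $\ell(ha)$ and $\xi(ha\mid x)$. Note that $\sum_a\ell(ha)\le\ell(h)$.

We construct a policy $\pi$ with $\ell(h)\le\pi(h\mid x)\le\kappa\,\xi(h\mid x)$ by induction on $h$. This holds at $h=x$, since $\kappa\ge1$. If it holds at $h$, then
$$\sum_a\ell(ha)\le\pi(h\mid x)\le\sum_a\kappa\,\xi(ha\mid x).$$
So we can choose values $\pi(ha\mid x)\in[\ell(ha),\kappa\,\xi(ha\mid x)]$ that sum to $\pi(h\mid x)$. These define a policy in $\mathcal Q_x(\xi,\kappa)$, and the lower bound gives
$$\mathbb E^\pi[U_{n,j}\mid x]\ge e^{-\varepsilon}\left(\mathbb E^{\pi^*}[U_{n,j}\mid x]-P^{\pi^*}(H_j\mid x)\right).$$
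By (4), the average loss is at most $\varepsilon+o(1)$. Since $\varepsilon$ was arbitrary, this proves (b). ∎
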